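\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\bfeta}{\bm{\eta}}
\newcommand{\bfxi}{\bm{\xi}}
\newcommand{\sm}{\le_{\mathrm{sm}}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\allowdisplaybreaks[4]

\begin{document}

\title[Differentiability and Least Dependence]{Differentiability and Least Dependence of Max-Stable Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{afhz15} computed the derivative in distribution of a max-stable process and asked when the derivative exists almost surely. We answer this question by a formula for the probability that a continuous max-stable process is differentiable on a compact convex set. Our main result shows that the law of the derivative bounds the dependence of the whole process. Among the max-stable processes on an interval that have a given derivative law and an absolutely continuous generator of integrable variation, there is a least one in the supermodular order. It is a moving maximum with a log-concave profile. The proof also yields a least max-stable law with arbitrarily prescribed consecutive bivariate margins. Finally, the covariance function of a nonconstant, stationary, continuous max-stable process with Gumbel margins is never three times differentiable at zero. When it is twice differentiable, we find the sharp lower bound for its cubic term.
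\end{abstract}

\maketitle

\section{Introduction}

Let $\bfeta=(\eta_t)_{t\in[0,1]}$ be a \emph{standard max-stable process} (SMSP), that is, a max-stable process with continuous paths and margins $P(\eta_t\le x)=\exp(x)$, $x\le0$. Its law is described by a \emph{$D$-norm}. For every bounded $f\le 0$ with finitely many discontinuities,
\[
P(\bfeta\le f)=\exp(-\norm f_D),\qquad \norm f_D=E\Big(\sup_t\abs{f(t)}Z_t\Big).
\]
The \emph{generator} $\bfZ$ is a continuous nonnegative process with $E(Z_t)=1$ and $E(\sup_tZ_t)<\infty$; see \citet{afh13}. We denote the extremal coefficient of two sites by $\theta(s,t):=E(\max(Z_s,Z_t))$, and we define probability measures $P_t(A):=E(Z_t1_A)$, with expectations $E_t$.

\citet{afhz15} showed that, if $\bfZ$ is almost surely differentiable at $t$, then the difference quotients of $\bfeta$ at $t$ converge in distribution to $-\eta_t\zeta_t$. Here $\zeta_t$ is independent of $\eta_t$ and has the law of $Z_t'/Z_t$ under $P_t$. We call $\zeta_t$ the \emph{slope} at $t$. They left open under which conditions $\bfeta$ itself is almost surely differentiable. We settle this problem and then investigate what the slope says about the process.

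In Section \ref{sec:diff} we compute the probability that $\bfeta$ is differentiable on a compact convex set, also for random fields. The process is almost surely differentiable at $t$ if and only if $\bfZ$ is so under $P_t$. Its paths are almost surely differentiable \emph{everywhere} only if they are constant. We use the extremal functions of \citet{dem13}. For a differentiable generator our formula coincides with the concurrence probability of \citet{drs18}.

Sections \ref{sec:frechet} and \ref{sec:storm} contain the main results. Theorem \ref{thm:frechet} provides a least element, in the supermodular order, among all max-stable laws with given consecutive bivariate margins. Theorem \ref{thm:storm} is its counterpart in continuous time. A max-stable process on an interval dominates a log-concave storm process in the supermodular order as soon as it does so for pairs of sites, and this is equivalent to a differential inequality. For absolutely continuous generators of integrable variation, and a continuous storm profile, the condition is that the slopes are ordered in the convex order. Thus the univariate law computed by \citet{afhz15} gives best possible bounds for the functional distribution function, for joint survival probabilities and for convex functions of aggregated losses. One process attains all these bounds. For a normal slope it is the model of \citet{smith90}. These comparison results concern a one-dimensional index set only.

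The closest results that we know in extreme value theory are the following. \citet{ss15} bound the distribution function of a max-stable vector by means of the extremal coefficients of all subsets of sites. \citet{cs24} characterize the orthant orders through the full exponent measure, and they establish the supermodular order within the H\"usler--Rei\ss{} family. In our results one of the two laws is arbitrary, and only bivariate or infinitesimal information on it is used. No constant is lost, in contrast to the comparison of subgaussian with Gaussian suprema on general index sets \citep{vh25}. The key step, Lemma \ref{lem:rearr}, is an analogue for homogeneous functions of the rearrangement inequality of \citet{lorentz53} and \citet{tchen80}. Their inequality does not apply here, because the law of each ratio of two neighboring coordinates is prescribed under a different measure $P_t$.

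The bivariate part of the argument has precedents in statistics. It is related to the comparison of location experiments by \citet{lehmann88}, and to the composition of trade-off functions and its link with log-concave noise \citep{dors22,ad22}. The correspondence between slope laws and log-concave profiles is the one-dimensional case of the moment measure theorem of \citet{cek15}.

In Section \ref{sec:smooth} we show that the slope also limits the smoothness of a stationary SMSP, by forcing a term of order at least $\abs h^3$ in its covariance function. In particular, no Mat\'ern covariance with smoothness greater than $3/2$ can occur. The same exponent limits the action of the absolute value on Sobolev spaces \citep{bm91}.

Processes and random vectors are printed in bold. Maxima $\vee$, minima $\wedge$ and inequalities are taken coordinatewise, and $x_+:=x\vee0$. We abbreviate \emph{random variable}, \emph{distribution function}, \emph{almost surely} and \emph{independent and identically distributed} by rv, df, a.s.\ and iid.

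\section{Almost Sure Differentiability of an SMSP}\label{sec:diff}

In this section the index set is $T=[0,1]^d$, and differentiability is understood relative to $T$. By \citet[Section 9.4]{dhf06} we may assume that
\begin{equation}\label{eq:rep}
\bfxi:=-1/\bfeta=\max_{i\ge1}\bfZ^{(i)}/\Gamma_i ,
\end{equation}
where the $\Gamma_i$ form a unit rate Poisson process on $(0,\infty)$ and the $\bfZ^{(i)}$ are iid copies of $\bfZ$, independent of it. The paths of $\bfxi$ are continuous and strictly positive. We call the nonzero functions $\bfZ^{(i)}/\Gamma_i$ the \emph{points}. Only finitely many of them exceed a given positive level somewhere. Hence, for each point $w$, the maximum $m_w$ of all other points is continuous. The Mecke formula reads
\begin{equation}\label{eq:mecke}
E\Big(\sum_w H(w,m_w)\Big)=\int_0^\infty E\big(H(\bfZ/r,\bfxi)\big)\,dr
\end{equation}
for $H\ge0$ with $H(0,\cdot)=0$, where $\bfZ$ and $\bfxi$ are independent on the right-hand side.

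Fix $t$ and number the points that are positive at $t$ so that $w_1(t)>w_2(t)>\dots$ The expected number of points with $w(t)>y$ and $w/w(t)\in A$ is $P_t(\bfZ/Z_t\in A)/y$. This gives the following known fact; cf.\ \citet{dem13}.

\begin{lemma}\label{lem:top}
The levels $\log w_i(t)$ form a Poisson process with intensity $e^{-x}\,dx$. The shapes $w_i/w_i(t)$ are iid, independent of the levels, and distributed as $\bfZ/Z_t$ under $P_t$. Almost surely, $\bfxi=w_1$ in a neighborhood of $t$.
\end{lemma}

The continuous functions that are differentiable at all points of a compact set form a coanalytic, and thus universally measurable, subset of $C(T)$. We take all measures to be complete.

\begin{theorem}\label{thm:diff}
Let $\bfeta$ be an SMSP on $T$ and let $K\subset T$ be nonempty, compact and convex. Denote by $\mathcal D_K$ the set of $z\in C(T)$ that are positive and differentiable at every point of $K$. Then
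\begin{equation}\label{eq:diff}
P(\bfeta\text{ is differentiable at every point of }K)=\int_{\mathcal D_K}\frac{1}{\norm{1_K/z}_D}\,P(\bfZ\in dz).
\end{equation}
\end{theorem}

\begin{proof}
Let $A$ be the event on the left-hand side; it does not change if $\bfeta$ is replaced by $\bfxi$. Let $S$ be the event that some point $w$ satisfies $w>m_w$ on all of $K$. Such a point is unique, and it equals $\bfxi$ in a neighborhood of $K$. By \eqref{eq:mecke},
\begin{align*}
P(A\cap S)&=\int_{\mathcal D_K}\int_0^\infty P(\bfxi<z/r\text{ on }K)\,dr\,P(\bfZ\in dz)\\
&=\int_{\mathcal D_K}\int_0^\infty \exp\left(-r\norm{1_K/z}_D\right)dr\,P(\bfZ\in dz),
\end{align*}
which is the right-hand side of \eqref{eq:diff}.

It remains to show that $P(A\setminus S)=0$. Fix $t_0\in K$. Outside $S$ there is a.s.\ a point $w$ with $w(t_0)>m_w(t_0)$ and with $w\le m_w$ somewhere on $K$. By \eqref{eq:mecke} it therefore suffices to prove the following claim. If $z\ge0$ and $m>0$ are continuous and $u:=z/m$, then
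\[
R:=\Big\{r>0:\ \min_Ku\le r<u(t_0),\ (z/r)\vee m\text{ is differentiable on }K\Big\}
\]
is a Lebesgue null set.

Let $L\subset K$ be the segment from $t_0$ to a minimizer of $u$ on $K$. Suppose that $r_1<r<r_2$ all belong to $R$. There is a point $t$ in the relative interior of $L$ with $u(t)=r$. Near $t$ we have $(z/r_1)\vee m=z/r_1$ and $(z/r_2)\vee m=m$, so both $z$ and $m$ are differentiable at $t$. The functions $z/r$ and $m$ touch their maximum from below at $t$, and this maximum is differentiable there. Their derivatives along $L$ thus agree, and the derivative of $u$ along $L$ vanishes at $t$.

Hence all but at most two elements of $R$ are critical values of the restriction of $u$ to $L$. For any real function of one variable, the image of the set where the derivative exists and vanishes is a null set \citep{saks37}. This proves the claim.
\end{proof}

Part (i) of the next result solves the problem of \citet{afhz15}.

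\begin{cor}\label{cor:diff}
Let $\bfeta$ be an SMSP on $T$.
\begin{itemize}
\item[(i)] The probability that $\bfeta$ is differentiable at $t$ equals $P_t(\bfZ$ is differentiable at $t)$. In particular, $\bfeta$ is a.s.\ differentiable at $t$ if and only if $\bfZ$ is a.s.\ differentiable at $t$ on the event $\{Z_t>0\}$.
\item[(ii)] The probability in \eqref{eq:diff} is at most $2-\max_{s,t\in K}\theta(s,t)$. The paths of $\bfeta$ are a.s.\ differentiable on $T$ if and only if they are a.s.\ constant.
\end{itemize}
\end{cor}

\begin{proof}
We have $\norm{1_{\{t\}}/z}_D=1/z(t)$, which gives (i). By monotonicity of the $D$-norm, the integrand in \eqref{eq:diff} is at most $z(s)\wedge z(t)$ for $s,t\in K$. Finally, $E(Z_s\wedge Z_t)=2-\theta(s,t)$, and this equals one only if $\eta_s=\eta_t$ a.s.
\end{proof}

If $d=1$ and the condition in (i) holds, then Lemma \ref{lem:top} shows that $-\eta_t'/\eta_t=w_1'(t)/w_1(t)$ is independent of $\eta_t$ and has the law of the slope $\zeta_t$.

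\section{A Least Max-Stable Law with Given Consecutive Margins}\label{sec:frechet}

A function $g$ of $k$ variables is \emph{supermodular} if $g(x\vee y)+g(x\wedge y)\ge g(x)+g(y)$, and \emph{submodular} if $-g$ is supermodular. We write $\bfeta^*\sm\bfeta$ if $E(g(\bfeta^*))\le E(g(\bfeta))$ for all bounded continuous supermodular $g$. For processes we require this of all finite dimensional margins. The order is preserved by weak limits and by increasing transformations of the coordinates. It implies
\[
P(\bfeta^*\le x)\le P(\bfeta\le x),\qquad P(\bfeta^*>x)\le P(\bfeta>x),
\]
and also $\sum_i\ell_i(\eta^*_i)\cx\sum_i\ell_i(\eta_i)$ for increasing integrable losses $\ell_i$, where $\cx$ is the convex order. We refer to \citet[Section 3.9]{ms02}.

A bivariate $D$-norm with generator $(Z_1,Z_2)$ satisfies
\begin{equation}\label{eq:call}
\norm{(a,1)}_D=a+E\big((Z_2-aZ_1)_+\big)=1+E\big((aZ_1-Z_2)_+\big),\qquad a\ge0.
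\end{equation}
Comparing two such norms therefore amounts to comparing either of these expectations for all $a$.

\begin{theorem}\label{thm:frechet}
Let $\norm\cdot_{D_1},\dots,\norm\cdot_{D_{k-1}}$ be arbitrary $D$-norms on $\R^2$. Let $\mathcal F$ be the class of standard max-stable vectors $(\eta_1,\dots,\eta_k)$ such that the $D$-norm of $(\eta_j,\eta_{j+1})$ is at most $\norm\cdot_{D_j}$ for each $j$. There is $\bfeta^*\in\mathcal F$, unique in distribution, with $\bfeta^*\sm\bfeta$ for all $\bfeta\in\mathcal F$. The $D$-norm of $(\eta^*_j,\eta^*_{j+1})$ equals $\norm\cdot_{D_j}$.
\end{theorem}

We need two auxiliary results. For $0<b<B$ put
\[
Q:=\{z\in(0,\infty)^k:\ b\le z_{j+1}/z_j\le B,\ 1\le j<k\}.
\]
A \emph{chain} is a Lipschitz curve $\gamma:[0,1]\to Q$ whose ratios $r_j:=\gamma_{j+1}/\gamma_j$ are all nondecreasing. The following lemma bounds a submodular function by a sum of convex functions of neighboring coordinates, with no loss along a prescribed chain.

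\begin{lemma}\label{lem:rearr}
Let $N\in C^2((0,\infty)^k)$ be submodular and homogeneous of degree one. Let $\gamma$ be a chain with $r_j(0)=b$ and $r_j(1)=B$ for all $j$. Then there are $c\in\R^k$ and bounded functions $m_j\ge0$ such that
\begin{equation}\label{eq:dual}
N(z)\le\langle c,z\rangle+\sum_{j=1}^{k-1}\int_0^1\big(z_{j+1}-r_j(x)z_j\big)_+m_j(x)\,dx,\qquad z\in Q,
\end{equation}
with equality whenever $z$ is a multiple of some $\gamma(x)$.
\end{lemma}

\begin{proof}
We first construct the right-hand side for an arbitrary chain $\gamma$. Put $a:=\nabla N(\gamma)$. By homogeneity,
\begin{equation}\label{eq:euler}
\langle\gamma,a\rangle=N(\gamma),\qquad\sum_p\gamma_p\,\partial_p\partial_iN(\gamma)=0,\qquad\langle\gamma,a'\rangle=0.
\end{equation}
The numbers $c_{pi}:=-\gamma_p\gamma_i\,\partial_p\partial_iN(\gamma)$, $p\ne i$, are symmetric and, by submodularity, nonnegative. The logarithmic derivatives $s_i:=\gamma_i'/\gamma_i$ satisfy $s_1\le\dots\le s_k$ almost everywhere. From \eqref{eq:euler} we get $\gamma_ia_i'=\sum_{p\ne i}c_{pi}(s_i-s_p)$ and, thus,
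\[
M_j:=\sum_{i>j}\gamma_ia_i'=\sum_{p\le j<i}c_{pi}(s_i-s_p)\ge0.
\]
For $z\in Q$ put $y_i:=z_i/\gamma_i$ and
\[
\Psi_\gamma(z):=\langle a(0),z\rangle+\sum_{j=1}^{k-1}\int_0^1(y_{j+1}-y_j)_+M_j\,dx.
\]
This is of the form required in \eqref{eq:dual}, with $m_j=M_j/\gamma_{j+1}$. Since $\nabla N$ is homogeneous of degree zero, $\Psi_\gamma$ depends on $\gamma$ only through its ratios.

Summation by parts and \eqref{eq:euler} give $\sum_j(y_{j+1}-y_j)M_j=\langle z,a'\rangle$. If $z$ is a multiple of $\gamma(x_0)$, then every difference $y_{j+1}-y_j$ is nonnegative on $[0,x_0]$ and nonpositive on $[x_0,1]$. In this case
\begin{equation}\label{eq:equality}
\Psi_\gamma(z)=\langle a(x_0),z\rangle=N(z).
\end{equation}

Now let $\gamma$ be as in the lemma, fix $z\in Q$ and put $v_j:=z_{j+1}/z_j$. For $0\le j<k$ let $\gamma^{(j)}$ be a chain with ratios $r_i\vee v_i$ for $i\le j$ and $r_i$ for $i>j$. Since $\gamma^{(k-1)}(0)$ is a multiple of $z$, equation \eqref{eq:equality} yields $\Psi_{\gamma^{(k-1)}}(z)=N(z)$. It therefore suffices to prove
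\begin{equation}\label{eq:step}
\Psi_{\gamma^{(j-1)}}(z)\ge\Psi_{\gamma^{(j)}}(z),\qquad1\le j<k.
\end{equation}

Fix $j$. Rescale $\alpha:=\gamma^{(j-1)}$ and $\beta:=\gamma^{(j)}$ so that $\alpha_j\equiv\beta_j\equiv z_j$. With $y_i=z_i/\alpha_i$ define the Lipschitz curve
\[
w_i:=\alpha_i\Big(1+\sum_{l<i}(y_{l+1}-y_l)_+\Big),\qquad1\le i\le k.
\]
For $l<j$ the $l$th ratio of $\alpha$ is at least $v_l$, so that $y_{l+1}\le y_l$. Hence $w_i=\alpha_i$ for $i\le j$, and these coordinates are \emph{nonincreasing} in $x$. The remaining coordinates satisfy
\[
w_{i+1}=r_iw_i+(z_{i+1}-r_iz_i)_+=\max\big(r_iw_i,\ z_{i+1}+r_i(w_i-z_i)\big),\qquad i\ge j.
\]
Starting from $w_j=z_j$, induction shows that, for $i>j$, the coordinate $w_i$ is at least $z_i$ and \emph{nondecreasing} in $x$. Moreover, $w_{j+1}=(r_j\vee v_j)z_j$. The same construction applied to $\beta$ therefore produces the same curve $w$. As $r_i(0)\le v_i\le r_i(1)$ for all $i$, we also have $w(0)=z$ and $w(1)=\alpha(1)=\beta(1)$.

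By \eqref{eq:euler}, the integrands in the definition of $\Psi_\alpha(z)$ add up to $\langle w,(\nabla N(\alpha))'\rangle$, and likewise for $\beta$. Integration by parts gives
\begin{align*}
\Psi_\alpha(z)&=N(w(1))-\int_0^1\langle w',\nabla N(\alpha)\rangle\,dx,\\
\Psi_\beta(z)&=N(w(1))-\int_0^1\langle w',\nabla N(\beta)\rangle\,dx.
\end{align*}
The vector $\beta$ arises from $\alpha$ by multiplying the coordinates $i>j$ by $\lambda:=1\vee(v_j/r_j)$. Submodularity implies $\partial_iN(\beta)\le\partial_iN(\alpha)$ for $i\le j$. Likewise, $\beta/\lambda$ arises from $\alpha$ by dividing the coordinates $i\le j$ by $\lambda$, so
\[
\partial_iN(\beta)=\partial_iN(\beta/\lambda)\ge\partial_iN(\alpha),\qquad i>j.
\]
Since $w_i'\le0$ for $i\le j$ and $w_i'\ge0$ for $i>j$, we obtain $\langle w',\nabla N(\beta)\rangle\ge\langle w',\nabla N(\alpha)\rangle$. This proves \eqref{eq:step}.
\end{proof}

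\begin{prop}\label{prop:bounded}
Let $\bfeta$ and $\bfeta^*$ be standard max-stable vectors whose generators $\bfZ$ and $\bfZ^*$ take values in $Q\cup\{0\}$. Suppose that, on $\{\bfZ^*\ne0\}$, the vector $(Z^*_{j+1}/Z^*_j)_{j<k}$ lies in a totally ordered subset of $[b,B]^{k-1}$. If for each $j$ the $D$-norm of $(\eta_j,\eta_{j+1})$ is at most that of $(\eta^*_j,\eta^*_{j+1})$, then $\bfeta^*\sm\bfeta$.
\end{prop}

\begin{proof}
Add the smallest and the largest point of the cube to the ordered set, take the closure, and fill the gaps with segments. Parametrizing the result linearly in the sum of the coordinates, we obtain the ratios of a chain as in Lemma \ref{lem:rearr}. Inequality \eqref{eq:dual} holds for $\bfZ$, and it holds with equality for $\bfZ^*$. Taking expectations and using \eqref{eq:call}, we find
\begin{equation}\label{eq:N}
E(N(\bfZ))\le E(N(\bfZ^*))
\end{equation}
for every $N$ as in the lemma, where $N(0):=0$.

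This extends to all continuous submodular $N$ on $[0,\infty)^k$ that are homogeneous of degree one. Indeed, such an $N$ is approximated by $z\mapsto E(N(z_1V_1,\dots,z_kV_k))$, where the $V_i$ are independent with a smooth density supported near one, and dominated convergence applies.

Put $\bfxi=-1/\bfeta$, choose $\delta>0$ and write $\bm\delta:=(\delta,\dots,\delta)$. The expected number of points in \eqref{eq:rep} that are not below $\bm\delta$ is at most $k/\delta$. We add points at $\bm\delta$ to make it exactly $k/\delta$. Then
\[
\bfxi\vee\bm\delta=_D\bm\delta\vee\bfY_1\vee\dots\vee\bfY_\nu,
\]
where $\nu$ is Poisson with mean $k/\delta$ and the $\bfY_i$ are iid and independent of $\nu$. Their law is given by
\[
E(g(\bfY_1))=g(\bm\delta)-\frac\delta kE(N_g(\bfZ)),\qquad N_g(z):=\int_0^\infty\big(g(\bm\delta)-g(\bm\delta\vee(z/r))\big)\,dr.
\]
The same representation holds for $\bfxi^*$, with vectors $\bfY^*_i$.

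If $g$ is bounded, continuous and supermodular, then $N_g$ is continuous, homogeneous of degree one and submodular. Thus \eqref{eq:N} shows that $\bfY_1^*\sm\bfY_1$. The function $y\mapsto g(x\vee y)$ is again supermodular, so we can replace the $\bfY^*_i$ by the $\bfY_i$ one at a time. This gives $\bfxi^*\vee\bm\delta\sm\bfxi\vee\bm\delta$. The assertion follows as $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frechet}]
Let $0<\eps<1$. For $\bfeta\in\mathcal F$ with generator $\bfZ$ put
\[
Z^\eps_i:=(1-\eps)Z_i+\frac\eps k\sum_{l=1}^kZ_l .
\]
This is the generator of some $\bfeta^\eps$. It takes values in $Q\cup\{0\}$ with $b=\eps/k$ and $B=k/\eps$, and $E\abs{Z_i^\eps-Z_i}\le2\eps$. Define
\[
c_j^\eps(a):=\sup_{\bfeta\in\mathcal F}E\big((Z^\eps_{j+1}-aZ^\eps_j)_+\big),\qquad a\ge0.
\]
This function is convex, equals $1-a$ for $a\le b$ and vanishes for $a\ge B$. Hence $c_j^\eps(a)=E((R_j-a)_+)$ for a rv $R_j\in[b,B]$ with mean one.

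The class $\mathcal F$ contains the vector with $\eta_1=\dots=\eta_j$ and $\eta_{j+1}=\dots=\eta_k$ for which $(\eta_j,\eta_{j+1})$ has the norm $\norm\cdot_{D_j}$. Together with \eqref{eq:call} this shows that
\begin{equation}\label{eq:close}
\big|a+c_j^\eps(a)-\norm{(a,1)}_{D_j}\big|\le2\eps(1+a).
\end{equation}

Let $G_j$ be the quantile function of $R_j$. Define increasing bi-Lipschitz bijections of $[0,1]$ by
\[
u_1(x):=x,\qquad u_{j+1}(x):=\int_0^{u_j(x)}G_j(v)\,dv.
\]
If $U$ is uniform on $(0,1)$, then $Z^*_j:=u_j'(U)$ defines the generator of some $\bfeta^{*,\eps}$. Its ratios $G_j(u_j(U))$ are all nondecreasing in $U$, and a substitution shows that $E((Z^*_{j+1}-aZ^*_j)_+)=c_j^\eps(a)$. Proposition \ref{prop:bounded} now gives $\bfeta^{*,\eps}\sm\bfeta^\eps$ for every $\bfeta\in\mathcal F$.

The vectors $\bfeta^{*,\eps}$ have fixed univariate margins, so they have a weak limit point $\bfeta^*$ as $\eps\downarrow0$. It is standard max-stable, and it has the prescribed consecutive $D$-norms by \eqref{eq:close}. Since $\bfeta^\eps\to\bfeta$ weakly, we obtain $\bfeta^*\sm\bfeta$. Two least elements have the same df, which gives uniqueness.
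\end{proof}

\section{The Least Dependent Process with a Given Derivative}\label{sec:storm}

In this section we also admit max-stable processes with standard margins that are merely continuous in probability. Such a process has a generator for its finite dimensional distributions \citep{dehaan84}. The map $t\mapsto Z_t$ is then continuous in $L^1$, as $E\abs{Z_s-Z_t}=2(\theta(s,t)-1)$.

For a probability density $\varphi$ on $\R$, the \emph{storm process} $\bfeta^\varphi$ is defined by
\[
-1/\eta^\varphi_t:=\max_i\varphi(S_i-t)/\Gamma_i,\qquad t\in\R,
\]
where the $(S_i,\Gamma_i)$ form a unit rate Poisson process on $\R\times(0,\infty)$. It is stationary. A generator is $\varphi(S-t)/p(S)$, where $S$ is a rv with a positive density $p$.

Let $\varphi$ be log-concave, with df $F$, and put
\[
J(u):=\varphi(F^{-1}(u)),\qquad0<u<1.
\]
As $(\log\varphi)'=J'(F)$ almost everywhere on the support, $J$ is positive and concave. We extend it continuously to $[0,1]$. Conversely, every positive concave $J$ on $(0,1)$ arises in this way from a log-concave density, which is unique up to translation; take $F^{-1}(u)=\int_{1/2}^udv/J(v)$. See \citet{bobkov96}. A translation of $\varphi$ does not change the law of $\bfeta^\varphi$.

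We can now state the main theorem. It does not require $\bfeta$ to be stationary.

\begin{theorem}\label{thm:storm}
Let $\varphi$ be a log-concave density. Let $\bfeta$ be a max-stable process on an interval, with standard margins, continuous in probability and with generator $\bfZ$. The following conditions are equivalent.
\begin{itemize}
\item[(i)] $\bfeta^\varphi\sm\bfeta$.
\item[(ii)] For all $s<t$, the $D$-norm of $(\eta_s,\eta_t)$ is at most that of $(\eta^\varphi_s,\eta^\varphi_t)$.
\item[(iii)] For each rv $\psi$ with values in $[0,1]$, the function $q(t):=E(Z_t\psi)$ is absolutely continuous on compact intervals, and $-q'\le J(q)$ almost everywhere.
\end{itemize}
\end{theorem}

\begin{proof}
Condition (i) orders the bivariate dfs and, thus, implies (ii).

Assume (ii). For $h>0$ we have, by \eqref{eq:call} and the unimodality of $\varphi$,
\begin{equation}\label{eq:lip}
\abs{q(t+h)-q(t)}\le\theta(t,t+h)-1\le\int\big(\varphi(x)-\varphi(x-h)\big)_+dx\le h\sup\varphi.
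\end{equation}
So $q$ is Lipschitz. Suppose that $0<q(t)<1$, and put $c:=F^{-1}(q(t))$ and $a:=\varphi(c-h)/\varphi(c)$. By log-concavity, $a\varphi(x)-\varphi(x-h)$ is nonnegative for $x\le c$ and nonpositive for $x\ge c$. Therefore
\begin{equation}\label{eq:np}
\int\big(a\varphi(x)-\varphi(x-h)\big)_+dx=aF(c)-F(c-h).
\end{equation}
By (ii) the left-hand side is at least $E((aZ_t-Z_{t+h})_+)\ge aq(t)-q(t+h)$. It follows that
\begin{equation}\label{eq:flow}
q(t+h)\ge F\big(F^{-1}(q(t))-h\big).
\end{equation}
Letting $h\downarrow0$ gives $-q'(t)\le J(q(t))$ if the derivative exists. If $q(t)\in\{0,1\}$ at an interior point where $q$ is differentiable, then $q'(t)=0$. The inequality in (iii) thus holds at every interior point at which $q$ is differentiable.

Finally, assume (iii) and fix $t_1<\dots<t_k$. We smooth the generator in order to apply Proposition \ref{prop:bounded}. Continue $\bfZ$ constantly to the left of $t_1$ and to the right of $t_k$, which preserves (iii). With $\kappa(s):=\exp(-\abs s/\eps)/(2\eps)$ define, as an integral in $L^1$,
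\[
Z^\eps_t:=\int Z_s\,\kappa(t-s)\,ds.
\]
This is the generator of some $\bfeta^\eps$, and $Z_t^\eps\le e^{\abs{t-s}/\eps}Z^\eps_s$ a.s. The function $q_\eps(t):=E(Z^\eps_t\psi)=(q*\kappa)(t)$ satisfies the same inequality, and so does $1-q_\eps$. Moreover, Jensen's inequality yields $-q_\eps'\le J(q)*\kappa\le J(q_\eps)$. Altogether,
\begin{equation}\label{eq:ode}
-q_\eps'\le J_\eps(q_\eps),\qquad J_\eps(u):=\min\big(J(u),\,u/\eps,\,(1-u)/\eps\big).
\end{equation}

Let $\varphi_\eps$ be the log-concave density with median zero that belongs to $J_\eps$, and let $F_\eps$ be its df. Then $\varphi_\eps$ is positive on $\R$, and $\log\varphi_\eps$ is Lipschitz with constant $1/\eps$. The ratios $\varphi_\eps(x-t_{j+1})/\varphi_\eps(x-t_j)$ are nondecreasing in $x$. At the sites $t_1,\dots,t_k$, the generators of $\bfeta^\eps$ and $\bfeta^{\varphi_\eps}$ therefore take values in $Q\cup\{0\}$, with $B=1/b=\exp((t_k-t_1)/\eps)$, and the second one has totally ordered ratio vectors.

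We compare their bivariate $D$-norms. Let $h>0$ and $a\ge0$, and let $\psi$ be the indicator of $\{aZ^\eps_t>Z^\eps_{t+h}\}$. Unless $q_\eps$ is identically $0$ or identically $1$, it takes values in $(0,1)$, and \eqref{eq:ode} gives $(F_\eps^{-1}(q_\eps))'\ge-1$. In all cases we obtain, with $c:=F_\eps^{-1}(q_\eps(t))\in[-\infty,\infty]$,
\begin{align*}
E\big((aZ^\eps_t-Z^\eps_{t+h})_+\big)&=aq_\eps(t)-q_\eps(t+h)\\
&\le aF_\eps(c)-F_\eps(c-h)\le\int\big(a\varphi_\eps(x)-\varphi_\eps(x-h)\big)_+dx.
\end{align*}
By \eqref{eq:call} and Proposition \ref{prop:bounded}, we have $\bfeta^{\varphi_\eps}\sm\bfeta^\eps$ at the sites $t_1,\dots,t_k$.

Now let $\eps\downarrow0$. Then $Z^\eps_t\to Z_t$ in $L^1$. On each compact subset of $(0,1)$ we eventually have $J_\eps=J$. If $\varphi$ is translated to have median zero, this implies $\varphi_\eps\to\varphi$ in $L^1(\R)$. The finite dimensional $D$-norms converge on both sides, and (i) follows.
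\end{proof}

We now express this result in terms of the slope. Consider an SMSP on $[0,1]$ whose generator satisfies
\begin{equation}\label{eq:ac}
\bfZ\text{ has absolutely continuous paths},\qquad E\Big(\int_0^1\abs{Z_t'}\,dt\Big)<\infty.
\end{equation}
By Fubini's theorem and Corollary \ref{cor:diff}, such a process is a.s.\ differentiable at almost every $t$, so the slope $\zeta_t$ is defined for almost every $t$.

\begin{cor}\label{cor:slope}
Let $\zeta$ be a nondegenerate rv with mean zero and quantile function $G$. Let $\varphi$ be the log-concave density that belongs to
\[
J(u)=-\int_0^uG(v)\,dv.
\]
Then $\bfeta^\varphi$ is an SMSP that satisfies \eqref{eq:ac}, and its slope is distributed as $\zeta$ at every site. For any SMSP $\bfeta$ on $[0,1]$ that satisfies \eqref{eq:ac},
\[
\bfeta^\varphi\sm\bfeta\quad\iff\quad\zeta_t\cx\zeta\ \text{ for almost every }t.
\]
In particular, $\bfeta^\varphi$ is the least element among the SMSP that satisfy \eqref{eq:ac} and have slopes distributed as $\zeta$.
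\end{cor}

\begin{proof}
The function $J$ is concave, positive on $(0,1)$ and zero at $0$ and $1$. Hence $\varphi$ is continuous on $\R$. Being log-concave, it is then absolutely continuous with $\int\abs{\varphi'}=2\sup\varphi$. So $\bfeta^\varphi$ is an SMSP that satisfies \eqref{eq:ac}. Under $P_t$ the rv $S-t$ has density $\varphi$, and the slope is $-(\log\varphi)'(S-t)=G(F(S-t))$. This has the law of $\zeta$.

Let $\bfZ$ satisfy \eqref{eq:ac}. Then every $q$ in Theorem \ref{thm:storm} is absolutely continuous. For almost every $t\in(0,1)$, the derivative $Z_t'$ exists a.s.\ and, by Lebesgue's differentiation theorem for Bochner integrals, in $L^1$. Fix such a $t$. Since $\bfZ\ge0$, we have $Z_t'=0$ on $\{Z_t=0\}$. Realizing $\zeta_t$ as $Z'_t/Z_t$ under $P_t$, we obtain for all $\psi$
\[
q(t)=E_t(\psi),\qquad q'(t)=E_t(\zeta_t\psi).
\]
In particular, $E_t(\zeta_t)=0$.

Suppose that $\zeta_t\cx\zeta$ and that $u:=q(t)\in(0,1)$. With $a:=G(u)$,
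\[
-q'(t)=E_t\big((a-\zeta_t)\psi\big)-au\le E\big((a-\zeta)_+\big)-au=J(u).
\]
If $q(t)\in\{0,1\}$, then $q'(t)=0$. Thus condition (iii) of Theorem \ref{thm:storm} holds.

Conversely, let $\bfeta^\varphi\sm\bfeta$. As noted after \eqref{eq:flow}, we then have $-q'(t)\le J(q(t))$ for every $\psi$. For $a\in\R$, $\psi=1_{\{\zeta_t<a\}}$ and $u=q(t)$ this gives
\[
E_t\big((a-\zeta_t)_+\big)\le au+J(u)=\int_0^u\big(a-G(v)\big)\,dv\le E\big((a-\zeta)_+\big).
\]
As the means agree, $\zeta_t\cx\zeta$.
\end{proof}

For instance, every SMSP that satisfies \eqref{eq:ac} and has slopes $\zeta_t\cx\zeta$ obeys the attained bound
\[
P(\bfeta\le f)\ge\exp\Big(-\int_{\R}\sup_{t\in[0,1]}\abs{f(t)}\varphi(x-t)\,dx\Big)
\]
for all bounded $f\le 0$ with finitely many discontinuities.

For stationary processes no assumption on the paths is needed. Let $\norm\cdot_{D(h)}$ be the $D$-norm of $(\eta_0,\eta_h)$, and put
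\[
J_h(u):=\frac1h\inf_{a\ge0}\Big(\norm{(a,1)}_{D(h)}-1+(1-a)u\Big),\qquad0<u<1,\ h>0.
\]
The limit of $J_h$ as $h\downarrow 0$ takes over the role of the slope law.

\begin{cor}\label{cor:stat}
Let $\bfeta$ be a nonconstant stationary max-stable process on $\R$ with standard margins, and suppose that $\theta(0,h)-1=O(h)$ as $h\downarrow0$. Then $J:=\lim_{h\downarrow0}J_h$ exists and is positive and concave on $(0,1)$. Exactly one log-concave storm process $\bfeta^\varphi$, in distribution, has the same limit $J$, and $\bfeta^\varphi\sm\bfeta$.
\end{cor}

\begin{proof}
The assumption on $\theta$ implies continuity in probability. By \eqref{eq:call} and stationarity, every function $q$ as in Theorem \ref{thm:storm} satisfies
\begin{equation}\label{eq:Jh}
q(t)-q(t+h)\le hJ_h(q(t))\qquad\text{if }0<q(t)<1.
\end{equation}
For a log-concave storm process we have
\[
hJ_h(u)=u-F\big(F^{-1}(u)-h\big).
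\]
Here ``$\le$'' follows from \eqref{eq:np}, and ``$\ge$'' from \eqref{eq:Jh} with $t=0$ and $\psi=1_{\{S\le F^{-1}(u)\}}$. Its limit function is therefore $\varphi\circ F^{-1}$, which determines the process.

For the given process, the $J_h$ are concave and $0\le J_h\le(\theta(0,h)-1)/h$. Every sequence $h\downarrow0$ thus has a subsequence along which $J_h$ converges pointwise on $(0,1)$ to a concave $J\ge0$. Each $q$ is Lipschitz, and \eqref{eq:Jh} gives $-q'\le J(q)$ almost everywhere.

If $J$ vanished identically, then $q$ and $1-q$ would both be nondecreasing for every $\psi$, and $\bfeta$ would be constant. Hence $J$ is positive and belongs to some $\varphi$. Theorem \ref{thm:storm} gives $\bfeta^\varphi\sm\bfeta$, and its condition (ii) gives $\limsup_{h\downarrow0}J_h\le J$. This holds for every subsequential limit $J$, so all these limits coincide.
\end{proof}

By \eqref{eq:lip}, the condition $\theta(0,h)-1=O(h)$ is also necessary for a log-concave storm process to lie below $\bfeta$.

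\begin{exam}
A normal slope with variance $\sigma^2$ corresponds to the normal density with variance $1/\sigma^2$. The Smith process is thus the least dependent SMSP that satisfies \eqref{eq:ac} and has this slope.

The slope that equals $\pm c$ with equal probability corresponds to $\varphi(x)=(c/2)\exp(-c\abs x)$. It dominates every centered rv with values in $[-c,c]$ in the convex order. This storm process therefore lies below every SMSP with a positive generator whose logarithm is Lipschitz with constant $c$.

For a uniform slope on $(-c,c)$ we find $J(u)=cu(1-u)$, and $\varphi$ is a logistic density. The sharp bound for the extremal coefficient is then $\theta(s,t)\le1+\tanh(c\abs{t-s}/4)$.
\end{exam}

\begin{exam}
Absolute continuity cannot be dropped from Corollary \ref{cor:slope}. The Smith process, time-changed by the Cantor function, has slope zero at almost every site. Its extremal coefficient is not Lipschitz, so by \eqref{eq:lip} no log-concave storm process lies below it.
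\end{exam}

\section{A Limit to the Smoothness of a Stationary SMSP}\label{sec:smooth}

By Corollary \ref{cor:diff}, a nonconstant SMSP is not a.s.\ differentiable everywhere. We now quantify this in the mean square. Let $\bfeta$ be a nonconstant stationary SMSP on $\R$, and let $X_t:=-\log(-\eta_t)$ be its version with Gumbel margins. To cover other margins as well, choose $g\in C^1(\R)$ with $g'>0$ and $E(g(X_0)^2)<\infty$. Denote by $C$ the covariance function of $Y_t:=g(X_t)$. Its second spectral moment is
\[
\sigma^2:=\lim_{h\to0}\frac{2(C(0)-C(h))}{h^2}\in(0,\infty].
\]

We need a moment inequality that is known from the study of interaction energies \citep{dlm22}. We include a short proof.

\begin{lemma}\label{lem:third}
If $\zeta$ and $\tilde\zeta$ are iid with mean zero and variance $s^2$, then $E|\zeta-\tilde\zeta|^3\ge4s^3$.
\end{lemma}

\begin{proof}
Put $M(x):=E\abs{x-\zeta}\ge\abs x$, so that $\int(M(x)-\abs x)\,dx=s^2$. The identity
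\[
\int\big(\abs{x-a}\abs{x-b}-(x-a)(x-b)\big)\,dx=\tfrac13\abs{a-b}^3
\]
gives $\int(M(x)^2-x^2)\,dx=\frac13E|\zeta-\tilde\zeta|^3$. Now integrate the inequality
\[
M(x)^2-x^2\ge2s\big(M(x)-\abs x\big)-(s-\abs x)_+^2 .
\]
The right-hand side has the integral $2s^3-\frac23s^3=\frac43s^3$.
\end{proof}

\begin{theorem}\label{thm:smooth}
In the above setting, $C$ is not three times differentiable at zero. More precisely, suppose that $\sigma<\infty$. Then $(X_h-X_0)/h$ converges in probability to a nondegenerate rv $\zeta$ with mean zero, and
\begin{equation}\label{eq:cubic}
\liminf_{h\downarrow0}\frac{C(h)-C(0)+\sigma^2h^2/2}{h^3}\ge\frac1{24}\,E\big(g'(X_0)^2e^{-X_0}\big)\,E|\zeta-\tilde\zeta|^3>0,
\end{equation}
where $\tilde\zeta$ is an independent copy of $\zeta$. For Gumbel margins, $g(x)=x$, this implies
\begin{equation}\label{eq:sixth}
C(h)\ge C(0)-\frac{\sigma^2h^2}2+\Big(\frac16-o(1)\Big)\sigma^3\abs h^3,\qquad h\to0.
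\end{equation}
\end{theorem}

\begin{proof}
If $C$ were three times differentiable at zero, then $\sigma$ would be finite and, as $C$ is even, the left-hand side of \eqref{eq:cubic} would vanish. So it suffices to treat the case $\sigma<\infty$.

The process $(Y_t)$ then has a mean square derivative $Y_0'$, and $(X_h-X_0)/h\to\zeta:=Y_0'/g'(X_0)$ in probability. Apply Lemma \ref{lem:top} on $[-1,1]$ with $t=0$, and put
\[
A_h:=\log\frac{w_1(h)}{w_1(0)},\qquad\tilde A_h:=\log\frac{w_2(h)}{w_2(0)}.
\]
Since $X_h-X_0=A_h$ for small $\abs h$, we have $A_h/h\to\zeta$ in probability. Hence also $\tilde A_h/h\to\tilde\zeta$, where $\zeta$ and $\tilde\zeta$ are iid and independent of the levels. From $Y_0'=g'(X_0)\zeta$, $E(Y_0')=0$ and $E((Y_0')^2)=\sigma^2$ we conclude that $E(\zeta)=0$ and $0<E(\zeta^2)<\infty$.

The top level $X_0$ and the gap $V:=\log w_1(0)-\log w_2(0)$ have the joint density
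\[
p(x,v)=\exp\left(-2x+v-e^{v-x}\right),\qquad x\in\R,\ v>0.
\]
Put $\Delta_h:=Y_h+Y_{-h}-2Y_0$. Discarding all points except $w_1$ and $w_2$ can only decrease $\Delta_h$. If $X_0=x$ and $V=hv$, we therefore have $\Delta_h\ge L_h(x,v)$, where
\[
L_h(x,v):=\sum_{\pm}\Big(g\big(x+A_{\pm h}\vee(\tilde A_{\pm h}-hv)\big)-g(x)\Big)
\]
and $g(-\infty)$ is read as a limit. As $h\downarrow0$,
\[
L_h(x,v)/h\to g'(x)\big(|\zeta-\tilde\zeta|-v\big)_+\qquad\text{in probability}.
\]
Fatou's lemma now yields
\begin{align}
\liminf_{h\downarrow0}\frac{E(\Delta_h^2)}{h^3}
&\ge\liminf_{h\downarrow0}\int_\R\int_0^\infty E\Big(\big(L_h(x,v)/h\big)_+^2\Big)\,p(x,hv)\,dv\,dx\notag\\
&\ge\frac13\,E|\zeta-\tilde\zeta|^3\int_\R g'(x)^2p(x,0)\,dx.\label{eq:second}
\end{align}
The last integral equals $E(g'(X_0)^2e^{-X_0})$.

Put $R(h):=C(h)-C(0)+\sigma^2h^2/2$. Then $E(\Delta_h^2)=2R(2h)-8R(h)$ and $R(h)=o(h^2)$. Iteration gives
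\begin{equation}\label{eq:dyadic}
R(h)=\frac18\sum_{n\ge1}4^nE\big(\Delta^2_{h/2^n}\big).
\end{equation}
Inserting \eqref{eq:second}, we obtain \eqref{eq:cubic}. For $g(x)=x$ we have $E(e^{-X_0})=1$ and $E(\zeta^2)=\sigma^2$, so \eqref{eq:sixth} follows from Lemma \ref{lem:third}.
\end{proof}

The theorem applies to continuous stationary max-stable fields on $\R^d$ by restriction to a line. No such field has a Gaussian covariance function, or a Mat\'ern covariance function with smoothness greater than $3/2$, under any of the above transformations $g$ of its margins. Our final example shows that the constants in Theorem \ref{thm:smooth} cannot be improved.

\begin{exam}
Consider the storm process with Gumbel margins and a positive density $\varphi$ such that the first two derivatives of $\log\varphi$ are bounded in absolute value by $c$. Then $\abs{\Delta_h}\le2ch$, and a point whose level at zero lies more than $2ch$ below the top level plays no role on $[-h,h]$. The third level is that close to the top with probability $O(h^2)$. Outside this event,
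\[
\Delta_h=\big(h|\zeta-\tilde\zeta|-V\big)_++O(h^2)
\]
uniformly. As $V$ is standard exponential,
\[
E(\Delta_h^2)=\tfrac13h^3E|\zeta-\tilde\zeta|^3+O(h^4).
\]
By \eqref{eq:dyadic}, the first inequality in \eqref{eq:cubic} is then an equality, and the limit exists.

Now take $\varphi(x)$ proportional to $\exp(-\sqrt{x^2+\eps^2})$. The slope is bounded by one and converges in distribution to a symmetric sign as $\eps\downarrow0$. Hence $\sigma\to1$ and $E|\zeta-\tilde\zeta|^3\to4$. The constant $1/6$ in \eqref{eq:sixth} is therefore best possible.
\end{exam}

\end{document}
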